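# The Exact Price of Strong Corruptions in Lipschitz Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a corrupted Lipschitz bandit, an agent maximizes an unknown Lipschitz function while an adversary alters the observed rewards by a total of $C$. When the adversary sees the current arm and $C$ is known, Kang, Hsieh and Lee showed that corruption costs regret of order $C^{\frac1{d+1}}T^{\frac d{d+1}}$ in dimension $d$. We study the exact leading term. On every compact metric space, and for unknown $C$, we show that the best guarantee of the form $A+(k-1)C$ has $A=T\Phi(k)$ up to a statistical error. Here $\Phi(k)$ is the worst-case cost of splitting a probability measure into clusters of mass at least $1/k$. We determine $\Phi$ within universal constants on every space, and with its sharp constant on the interval and the square. For known $C$, the minimax high-probability regret on the interval is $(1+o(1))\sqrt{CT}$ once corruption dominates the noise. The standard hard instance, a peak hidden in a flat function, gives the sharp constant in dimension one and in no higher dimension.

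## 1 Introduction

A Lipschitz bandit is a sequential decision problem in which nearby arms have similar mean rewards. Kang, Hsieh and Lee [13] introduced its corrupted version. Their *strong* adversary sees each pulled arm before altering the reward. Given the budget $C$, their Robust Zooming algorithm has regret $\tilde O(T^{\frac{d+1}{d+2}}+C^{\frac1{d+1}}T^{\frac d{d+1}})$ in covering dimension $d$, and they prove a lower bound of the same order. For unknown $C$ they give bounds in which a power of $C$ multiplies a power of $T$. They also ask, for their weaker adversary, whether $C$ can enter additively.

We ask how far the strong-adversary results can be improved, constants included, and what an additive guarantee costs against this adversary. The lower bound of [13] hides a peak in a flat function and counts the possible hiding places. Such a count cannot answer either question. Two spaces with identical covering numbers can have additive guarantees of different orders, and a flat function is not always the best hiding place.

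**Table 1.** Leading terms of the minimax regret when the statistical error is negligible. The last column concerns high-probability regret.

| Arm space | $C$ unknown: least $A$ in $A+(k-1)C$ | $C$ known in expectation | $C$ known |
|---|---|---|---|
| Any compact space | $T\Phi(k)$ | $\inf_k\{T\Phi(k)+(k-1)C\}$ | at most the same |
| $[0,1]$ | $T/(2k)$ | $\sqrt{2CT}$ | $\sqrt{CT}$ |
| $([0,1]^2,\ell_\infty)$ | $T/\sqrt{8k}$ | $(\frac{27}{32}CT^2)^{1/3}$ | above $(\frac{24}{32}CT^2)^{1/3}$, at most $(\frac{27}{32}CT^2)^{1/3}$ |

Table 1 collects our three contributions. (1) We prove a lower bound on additive guarantees for every compact metric space, and give an algorithm that matches it with leading constant one. The hard instances and the algorithm come from the two sides of one linear program. (2) We evaluate the resulting function $\Phi$, with sharp constants on both arm spaces used in the experiments of [13]. (3) For known budgets we find the sharp constant on the interval, and bracket it within a factor $1+O(1/d)$ on the cube. For every $d\ge2$, a slightly corrugated function forces more regret than the flat construction does.

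## 2 Related Work

**Lipschitz Bandits.** The uncorrupted rates are due to [14, 15]; see [20] for recent instance-dependent refinements. The closest work to ours is [13], whose model we use. To our knowledge, no sharp constant was known in that model. Zuo [24] studies corrupted Lipschitz contextual search and, as we do in Section 5.3, considers a budget averaged over a random environment.

**Bandits with Strong Corruptions.** Bounds that are tight up to constants or logarithms are known for finitely many arms [22, 23] and for linear bandits [3, 8, 12, 18]. Hiding a good arm to defeat an agent who does not know $C$ is an argument of [3, 12], also used in [13, Theorem 4.3]. Wang et al. [22] use it to determine the possible exponents of additive bounds for finitely many arms. Keeping importance weights small is the defense used in [8, 18]. Our addition is the optimal way to do both on a metric space.

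**Exponential Weights and Clustering.** Our algorithm is a form of EXP3 [2] with a sampling kernel that depends on the current weights, as in [4]; fixed smoothing kernels appear in [16]. Choosing the sampling rule by an optimization problem whose dual gives a lower bound is the theme of [9, 17]. Clustering with a minimum cluster size was studied in [1, 10]. We also borrow a filtering step from [7], a diversity measure from [5, 11], and a quantile formula from [21].

## 3 Preliminaries

Let $(\mathcal X,D)$ be a compact metric space with $0<\operatorname{diam}\mathcal X\le1$, and let $N_c(r)$ be the least number of closed balls of radius $r$ that cover it. Cubes $[0,1]^d$ carry the $\ell_\infty$ metric. The unknown function $\mu:\mathcal X\to[-1,1]$ is 1-Lipschitz.

In round $t$ the agent pulls $x_t$, which generates $\tilde y_t=\mu(x_t)+\eta_t$. The noise is drawn independently from a fixed centered 1-sub-Gaussian law, which may be degenerate. The adversary knows $\mu$, the past, $x_t$ and $\tilde y_t$. It chooses $c_t$, and the agent observes $y_t=\tilde y_t+c_t$. We write
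$$Regret_T=\sum_{t=1}^T\big(\max\mu-\mu(x_t)\big),\qquad C_T=\sum_{t=1}^T|c_t|.$$
An *environment* is a function $\mu$ together with an adversary, possibly drawn at random before play. The model of [13] allows any constant cap on $|c_t|$. Our upper bounds need no cap, and our lower bounds use $|c_t|\le2\operatorname{diam}\mathcal X$.

For a finitely supported measure $\sigma$, write $\langle\sigma,f\rangle=\sum_x\sigma(x)f(x)$.

**Definition 3.1.** Let $k\ge1$ be real and let $p$ be a finitely supported probability measure on $\mathcal X$. Let $\Sigma_k(p)$ be the set of probability measures $\sigma\le kp$. A *$k$-clustering* of $p$ is a finite decomposition $p=\sum_jq_j\sigma_j$, with weights $q_j\ge0$, clusters $\sigma_j\in\Sigma_k(p)$ and centers $u_j\in\mathcal X$. Its cost is $\sum_jq_j\langle\sigma_j,D(\cdot,u_j)\rangle$. Let $\Phi_k(p)$ be the least cost, and put
$$\Phi(k)=\sup_p\Phi_k(p).$$

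For example, any partition into parts of mass at least $1/k$ gives a $k$-clustering. The least cost is attained (Lemma A.1).

## 4 Warm-up: Sharp Constants with Known Budgets

Let $\mathcal X=[0,1]^d$. Let $R(T,C,\delta)$ be the infimum of the regret bounds that some algorithm meets with probability at least $1-\delta$ in every environment whose adversary never spends more than $C$. We fix $d$ and consider the regime
$$T\to\infty,\qquad T^{\frac1{d+2}}\ln^2T\le C=o(T),\qquad 1/T\le\delta=o(1).\tag{1}$$
Up to a logarithmic factor, this is the whole range in which corruption dominates the noise.

A peak of height $\epsilon$ and slope one has integral $2^d\epsilon^{d+1}/(d+1)$. The adversary can hide it from $T$ uniformly spread pulls as long as this integral is at most $C/T$. The largest such $\epsilon$ gives regret
$$V=T\epsilon=\big((d+1)2^{-d}\,C\,T^d\big)^{\frac1{d+1}}.$$
This is the construction of [13, Theorem 4.2] with its constant optimized. On the interval nothing is harder.

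**Theorem 4.1.** *For $d=1$, under (1), $R(T,C,\delta)=(1+o(1))\sqrt{CT}$.*

In higher dimensions $V$ is close to the truth but is never attainable.

**Theorem 4.2.** *For $d\ge2$, under (1),*
$$1<\liminf\frac{R(T,C,\delta)}V\le\limsup\frac{R(T,C,\delta)}V\le\Big(\frac{d+1}{d-1}\Big)^{\frac d{d+1}}.$$
*For $d=2$ the upper bound improves to $(9/8)^{1/3}<1.041$.*

The dichotomy comes from the Fourier transform of the peak, which is nonnegative for $d=1$ and changes sign for $d\ge2$. We corrugate the background at a frequency where it changes sign. The agent can then no longer test all locations equally well. The upper bounds use the algorithm of the next section, and both theorems are proved in Appendix A.5.

## 5 Sharp Constants with Unknown Budgets

We return to a general space. The best additive guarantee that charges $k-1$ per unit of corruption has first term
$$A_T(k)=\inf_{\text{algorithms}}\ \sup_{\text{environments}}\ \mathbb E\big[Regret_T-(k-1)C_T\big].$$

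### 5.1 Algorithm and Matching Lower Bound

Exponential weights is vulnerable because a corruption is multiplied by an importance weight. Algorithm 1 pools the candidate arms into clusters, pulls the center of one cluster, and shares the observation among its members. All importance weights are then at most $k$. A bonus compensates each arm for its distance from its centers.

**Algorithm 1: Clustered Exponential Weights**

**Input:** horizon $T\ge3$, parameter $k\ge2$, and a set $Z$ of $N\ge2$ arms such that every arm is within distance $r$ of $Z$.

**Initialization:** $L=1+2\sqrt{\ln T}$ and $\lambda=\frac1{2L}\sqrt{\ln N/(kT)}$.

**For** $t=1,\dots,T$:

1. Let $p_t(x)\propto\exp(\lambda\sum_{s<t}G_s(x))$ for $x\in Z$.
2. Find a cheapest $k$-clustering $(q_j,\sigma_j,u_j)_j$ of $p_t$.
3. Draw $J\sim q$ and pull $x_t=u_J$. Let $\bar y_t$ be $y_t$ clipped to $[-L,L]$.
4. For $x\in Z$, set
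$$a_t(x)=\frac{\sigma_J(x)}{p_t(x)},\qquad b_t(x)=\sum_j\frac{q_j\sigma_j(x)}{p_t(x)}D(x,u_j),\qquad G_t(x)=a_t(x)\bar y_t+b_t(x).$$

If the centers are restricted to $Z$, step 2 is a linear program in $N^2$ variables, and the bounds below grow by at most $Tr$.

**Theorem 5.1.** *Let $\mathcal E_k=Tr+2+4L\sqrt{kT\ln N}$. In every environment, Algorithm 1 satisfies*
$$\mathbb E\big[Regret_T-(k-1)C_T\big]\le T\Phi(k)+\mathcal E_k,$$
*and, with probability at least $1-\delta$,*
$$Regret_T\le T\Phi(k)+(k-1)C_T+\mathcal E_k+4L\sqrt{kT\ln(1/\delta)}.$$

Our main lower bound has no error term.

**Theorem 5.2.** *For every $k\ge1$ and every finitely supported $p$, there is a random environment in which every algorithm satisfies, for all $T$,*
$$\mathbb E\big[Regret_T-(k-1)C_T\big]\ge T\Phi_k(p).$$
*Hence $T\Phi(k)\le A_T(k)\le T\Phi(k)+\mathcal E_k$ for $k\ge2$ and $T\ge3$.*

*Proof sketch.* The dual of the clustering problem assigns a height $h(x)$ to each point. We place a peak of height $h(X)$ at a point $X\sim p$. The background at $u$ is the upper $1/k$-quantile of $h(X)-D(X,u)$, which is itself a Lipschitz function of $u$. The adversary always displays the background. Dual feasibility then says that every arm loses at least $\Phi_k(p)$ per round, net of the charge for corruption. The full proof is in Appendix A.2.

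Thus $A_T(k)/T\to\Phi(k)$ on every compact space, for each fixed $k\ge2$. On the cube, taking $r=1/T$ gives $\mathcal E_k=O(\sqrt{kT}\ln T)$. By Theorem 5.4 below, the two bounds then have ratio $1+o(1)$ whenever $k=o((T/\ln^2T)^{d/(d+2)})$.

### 5.2 Evaluating the Lower Bound

For a finite set $S$ and $x\in S$, let $\rho_S(x)$ be the distance from $x$ to the rest of $S$. Define
$$\mathrm{NN}(k)=\sup_{S\subseteq\mathcal X,\ 2\le|S|\le k}\ \sum_{x\in S}\rho_S(x).$$
This sum of nearest-neighbor distances is the remote-pseudoforest objective of [5, 11].

**Theorem 5.3.** *For every space and every integer $k\ge2$,*
$$\tfrac18\,\mathrm{NN}(k)\le k\,\Phi(k)\le2e\,\mathrm{NN}(k).$$
*If $N_c(r)=\Theta(r^{-d})$, then $\Phi(k)=\Theta(k^{-1/d})$ for $d>1$ and $\Phi(k)=\Theta(1/k)$ for $d<1$. There is a space with exactly the covering numbers of $[0,1]$ on which $\Phi(k)=\Theta(\ln k/k)$.*

**Theorem 5.4.** *On $[0,1]$, $\Phi(k)=1/(2k)$ for all $k\ge1$. On $[0,1]^2$, $\Phi(k)=(1+o(1))/\sqrt{8k}$ as $k\to\infty$. On $[0,1]^d$ with $d\ge2$,*
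$$2^{-1/d}-o(1)\le2k^{1/d}\,\Phi(k)\le\frac d{d-1}+o(1).$$

On the square, a lattice of about $2k$ points is an asymptotically worst prior. The uniform prior is not, since cutting it into $k$ squares costs only about $1/\sqrt{9k}$.

### 5.3 Budgets Known in Expectation

Let $\bar R(T,C)$ be the minimax expected regret when the algorithm knows $C$ and may face any random environment in which its run has $\mathbb E\,C_T\le C$.

**Corollary 5.5.** *For every space and every $C>0$,*
$$\inf_{k\ge1}\{T\Phi(k)+(k-1)C\}\le\bar R(T,C)\le\inf_{k\ge2}\{T\Phi(k)+(k-1)C+\mathcal E_k\}.$$
*In particular, $\bar R(T,C)\ge\sqrt{CT\operatorname{diam}\mathcal X}-C$. Under (1), $\bar R(T,C)$ is $(1+o(1))\sqrt{2CT}$ on the interval and $(1+o(1))(\frac{27}{32}CT^2)^{1/3}$ on the square.*

So the rate $C^{\frac1{d+1}}T^{\frac d{d+1}}$ of [13] does not extend to expected budgets in any dimension $d<1$.

## 6 Conclusion

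The additive price of strong corruption is the value of a clustering problem on the arm space. A solution of that problem tells the agent how to explore, and a solution of its dual tells the adversary what to display. This gives sharp constants on the interval and the square.

**Limitations:** Our bounds are worst-case over Lipschitz functions and do not adapt to the zooming dimension. For unknown budgets we treat only guarantees linear in $C_T$, and we do not study the weak adversary. The sharp constant of $\Phi$ remains open for $d\ge3$, as does that of $R(T,C,\delta)$ for $d\ge2$.

## A Appendix

### A.1 Analysis of Theorem 5.1

We may condition on the environment. Since $Regret_T\le T$, we may assume $k\ln N\le T$, and for the second claim also $k\ln(1/\delta)\le T$.

**The weights.** We have $0\le a_t\le k$, $\langle p_t,a_t\rangle=1$, $0\le b_t\le1$ and $\langle p_t,b_t\rangle=\Phi_k(p_t)$. Therefore
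$$\langle p_t,G_t\rangle\le\bar y_t+\Phi(k),\qquad\langle p_t,G_t^2\rangle\le(L\sqrt k+1)^2\le4kL^2,\qquad\lambda|G_t|\le2\lambda kL\le1.$$
We apply the usual potential argument [6]. Since $e^s\le1+s+s^2$ for $s\le1$, the quantity $\ln\sum_x\exp(\lambda\sum_{s\le t}G_s(x))$ grows by at most $\lambda\langle p_t,G_t\rangle+\lambda^2\langle p_t,G_t^2\rangle$ in round $t$. It starts at $\ln N$, so every $x\in Z$ satisfies
$$\sum_t\big(G_t(x)-\bar y_t\big)\le T\Phi(k)+\frac{\ln N}\lambda+4\lambda kL^2T=T\Phi(k)+4L\sqrt{kT\ln N}.\tag{2}$$

**The corruptions.** Fix $x\in Z$ within distance $r$ of a maximizer of $\mu$, and write $a_t,b_t$ for $a_t(x),b_t(x)$. Let $z_t$ be $\tilde y_t$ clipped to $[-L,L]$, and put
$$Y_t=\mu(x)-\mu(x_t)-(a_t-1)z_t-b_t.$$
We have $G_t(x)-\bar y_t=(a_t-1)\bar y_t+b_t$ and $|z_t-\bar y_t|\le|c_t|$. Also $|a_t-1|\le k-1$, because $k\ge2$. Hence (2) gives
$$Regret_T\le Tr+T\Phi(k)+4L\sqrt{kT\ln N}+(k-1)C_T+\sum_tY_t.\tag{3}$$

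**The noise.** Let $\mathbb E_t$ condition on everything before round $t$. The definition of a clustering gives $\mathbb E_ta_t=1$ and $\mathbb E_t[a_tD(x,x_t)]=b_t$. Given $J$ as well, the mean of $z_t$ differs from $\mu(x_t)$ by at most $\int_{L-1}^\infty2e^{-s^2/2}ds\le1/T$. Since $\mathbb E_t|a_t-1|\le2$,
$$\mathbb E_tY_t\le\mathbb E_t\big[a_t\big(\mu(x)-\mu(x_t)-D(x,x_t)\big)\big]+\frac2T\le\frac2T.$$
With (3), this proves the first claim.

For the second claim we argue as in [19]. We have $|Y_t|\le2+L|a_t-1|\le kL$. Since $\mathbb E_t(a_t-1)^2\le k$, we also have $\mathbb E_tY_t^2\le4kL^2$. Let $\theta=\frac1{2L}\sqrt{\ln(1/\delta)/(kT)}$. Then $\theta|Y_t|\le1$, so
$$\mathbb E_te^{\theta Y_t}\le\exp(2\theta/T+4\theta^2kL^2).$$
By Markov's inequality, with probability at least $1-\delta$,
$$\sum_tY_t\le2+4\theta kL^2T+\frac{\ln(1/\delta)}\theta=2+4L\sqrt{kT\ln(1/\delta)}.$$
Substituting into (3) finishes the proof. ∎

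### A.2 Analysis of Theorem 5.2

#### A.2.1 Useful Lemmas

Let $S$ be the support of $p$. For $h:S\to\mathbb R$ and $u\in\mathcal X$, put
$$M_u(h)=\max_{\sigma\in\Sigma_k(p)}\langle\sigma,h-D(\cdot,u)\rangle.$$
Call $h$ *feasible* if $M_u(h)\le0$ for all $u$.

**Lemma A.1.** *A cheapest $k$-clustering exists, and $\Phi_k(p)=\max\{\langle p,h\rangle:h\text{ feasible}\}$. Some maximizer is 1-Lipschitz.*

*Proof.* Splitting a cluster into vertices of the polytope $\Sigma_k(p)$, all with the same center, preserves the cost. Give each vertex $\sigma$ the cost $\ell(\sigma)=\min_u\langle\sigma,D(\cdot,u)\rangle$. Then $\Phi_k(p)$ is the value of the finite linear program
$$\min\Big\{\sum_\sigma q_\sigma\ell(\sigma):\ q\ge0,\ \sum_\sigma q_\sigma\sigma=p\Big\},$$
which is feasible because $p\in\Sigma_k(p)$. Its dual maximizes $\langle p,h\rangle$ subject to $\langle\sigma,h\rangle\le\ell(\sigma)$ at every vertex. These constraints say exactly that $h$ is feasible.

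Among the maximizers, choose $h$ minimizing $\langle p,h^2\rangle$. Suppose $h(x)-h(x')>D(x,x')$. Form $h'$ by lowering $h(x)$ by $s/p(x)$ and raising $h(x')$ by $s/p(x')$. For small $s>0$ we have $\langle p,h'\rangle=\langle p,h\rangle$ and $\langle p,h'^2\rangle<\langle p,h^2\rangle$, and still $h'(x)-h'(x')>D(x,x')$.

Fix $u$ and let $\sigma$ attain $M_u(h')$. The triangle inequality gives $h'(x)-D(x,u)>h'(x')-D(x',u)$. So either $\sigma(x')=0$ or $\sigma(x)=kp(x)$, since otherwise moving mass from $x'$ to $x$ would improve $\sigma$. In both cases $\sigma(x)/p(x)\ge\sigma(x')/p(x')$. Hence $\langle\sigma,h'\rangle\le\langle\sigma,h\rangle$, and $M_u(h')\le M_u(h)\le0$. Thus $h'$ is also a maximizer, contradicting the choice of $h$. ∎

#### A.2.2 Proof of Theorem 5.2

Take a 1-Lipschitz maximizer $h$. For $u\in\mathcal X$ and $x\in S$, define
$$g(u)=\max_{B\subseteq S:\ p(B)\ge1/k}\ \min_{x'\in B}\big(h(x')-D(x',u)\big),\qquad\mu_x(u)=\max\{g(u),\,h(x)-D(x,u)\}.$$
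These functions are 1-Lipschitz. They take values in $[\min h-\operatorname{diam}\mathcal X,\ \max h]$, an interval of length at most $2\operatorname{diam}\mathcal X$. A common shift puts them in $[-1,1]$ and changes neither regret nor corruption, so we ignore it.

Let $X\sim p$. The variable $h(X)-D(X,u)$ exceeds $g(u)$ with probability less than $1/k$, and is at least $g(u)$ with probability at least $1/k$. So some $\sigma\in\Sigma_k(p)$ equals $kp$ where this variable exceeds $g(u)$, and has its remaining mass where the variable equals $g(u)$. Feasibility gives
$$g(u)+k\,\mathbb E\big[\mu_X(u)-g(u)\big]=\langle\sigma,h-D(\cdot,u)\rangle\le0.\tag{4}$$

The environment draws $X$, sets $\mu=\mu_X$, and uses $c_t=g(x_t)-\mu_X(x_t)\le0$. The agent observes $g(x_t)+\eta_t$, so its pulls are independent of $X$. Since $\max\mu_X\ge h(X)$, a round with $x_t=u$ contributes to $\mathbb E[Regret_T-(k-1)C_T]$ at least
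$$\mathbb E\big[h(X)-\mu_X(u)-(k-1)(\mu_X(u)-g(u))\big]=\langle p,h\rangle-g(u)-k\,\mathbb E\big[\mu_X(u)-g(u)\big].$$
By (4), this is at least $\langle p,h\rangle=\Phi_k(p)$. Sum over the rounds. ∎

### A.3 Analysis of Theorem 5.3

#### A.3.1 Useful Lemmas

**Lemma A.2.** *If $2\le|S|\le2k$, then*
$$\Phi(k)\ge\frac{1-1/|S|}{4k}\sum_{x\in S}\rho_S(x).$$
*In particular, $\Phi(k)\ge\operatorname{diam}\mathcal X/(4k)$.*

*Proof.* Let $x_0$ minimize $\rho_S$. Give every other $x\in S$ mass $1/(2k)$ and height $h(x)=\rho_S(x)/2$. Give $x_0$ the remaining mass and height $0$. By Lemma A.1 it suffices to show that $h$ is feasible.

Fix $u$ and $\sigma\in\Sigma_k(p)$. We may assume that $s=h(x)-D(x,u)>0$ for some $x$. Then $x\ne x_0$, so $\sigma(x)\le1/2$. For $x'\ne x$ we have $h(x)+h(x')\le D(x,x')\le D(x,u)+D(x',u)$, and so $h(x')-D(x',u)\le-s$. Therefore
$$\langle\sigma,h-D(\cdot,u)\rangle\le s\,(2\sigma(x)-1)\le0.\qquad∎$$

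**Lemma A.3.** *Let $\tau\le p$ be a measure of total mass $\beta\ge1/k$. Then $\tau$ is a nonnegative combination of clusters from $\Sigma_k(p)$ with total cost at most $\int_0^1\min\{\beta,N_c(r)/k\}\,dr$.*

*Proof.* While mass at least $1/k$ remains, find a smallest ball containing that much of it. Remove a piece of mass $1/k$ from this ball, and give the piece the ball's center. Add the final remainder to any piece. Each piece has mass at least $1/k$, so its normalization belongs to $\Sigma_k(p)$.

Fix $r$, and consider the first moment at which every ball of radius $r$ has remaining mass less than $1/k$. All mass removed earlier is within $r$ of its center. The mass still remaining is at most $\min\{\beta,N_c(r)/k\}$. Integrate this tail bound over $r$. ∎

#### A.3.2 Proof of Theorem 5.3

Lemma A.2 gives the lower bound. For the upper bound, fix $p$, and let $r(x)$ be the least radius of a closed ball around $x$ with mass at least $1/k$.

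Draw $X_1,\dots,X_k$ independently from $p$. Then $\sum_i\min_{j\ne i}D(X_i,X_j)\le\mathrm{NN}(k)$, because repeated points contribute zero. The open ball of radius $r(X_1)$ around $X_1$ has mass less than $1/k$. Given $X_1$, it therefore misses the other samples with probability at least $(1-1/k)^{k-1}\ge1/e$. Hence $\langle p,r\rangle\le e\,\mathrm{NN}(k)/k$.

Now filter as in [7]. Scan the support in nondecreasing order of $r$, and make $x$ a center unless an earlier center lies within $2r(x)$ of it. Assign each point to a nearest center, at total cost at most $2\langle p,r\rangle$. Two centers $u,u'$ are more than $2\max\{r(u),r(u')\}$ apart. So the whole ball of radius $r(u)$ around $u$ is assigned to $u$, and every part has mass at least $1/k$. This proves $\Phi_k(p)\le2e\,\mathrm{NN}(k)/k$.

Suppose $N_c(r)=\Theta(r^{-d})$. Lemma A.3 with $\tau=p$ gives both stated upper bounds. Lemma A.2 gives the lower bounds. For $d<1$ use two points. For $d>1$ use $k$ points with separation $\Omega(k^{-1/d})$, which exist because a maximal $r$-separated set has at least $N_c(r)$ points.

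Finally, let $\mathcal X=\{0\}\cup\{e_n/(2n):n\ge1\}\subset\ell_\infty$, where $e_n$ is the $n$th unit vector. The point $e_n/(2n)$ is at distance exactly $1/(2n)$ from the rest of the space, and this distance is attained at $0$. Hence $N_c(r)=\lceil1/(2r)\rceil$, as on $[0,1]$, and $\mathrm{NN}(k)\ge\sum_{n<k}1/(2n)$. This gives $\Phi(k)=\Omega(\ln k/k)$, and Lemma A.3 gives the matching upper bound. ∎

### A.4 Analysis of Theorem 5.4

#### A.4.1 Useful Lemmas

**Lemma A.4.** *If the support of $p$ has a closed tour of length $\Lambda$, then $\Phi_k(p)\le\Lambda/(4k)$.*

*Proof.* Let $Q$ be a step function on $\mathbb R/\mathbb Z$ that visits the support in tour order and equals $x$ on an arc of length $p(x)$. Let $\zeta$ be uniform on $[-\frac1{2k},\frac1{2k}]$. For each $v$, take the law of $Q(v+\zeta)$ as a cluster, with center $Q(v)$.

These clusters lie in $\Sigma_k(p)$ and average to $p$ for uniform $v$. Merging those with the same center makes the family finite. Given $\zeta$, the arc from $v$ to $v+\zeta$ crosses each edge of the tour with probability $|\zeta|$. So the cost is at most $\Lambda\,\mathbb E|\zeta|=\Lambda/(4k)$. ∎

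**Lemma A.5.** *Let $\tau$ be a finitely supported probability measure, let $f$ map its support into an interval of length $s$, and let $0<w\le1$. There are finitely many probability measures $\tau_j\le\tau/w$, weights $q_j\ge0$ and numbers $m_j$ such that*
$$\sum_jq_j=1-w,\qquad\sum_jq_j\tau_j\le\tau,\qquad\sum_jq_j\langle\tau_j,|f-m_j|\rangle\le sw/4.$$

*Proof.* Define $Q$ on $[0,1]$ as above, visiting the support in increasing order of $f$. Let $\zeta$ be uniform on $[-w/2,w/2]$. For $v\in[w/2,1-w/2]$, take the law of $Q(v+\zeta)$, with weight $dv$ and number $f(Q(v))$. Merge the measures that share a number.

The first two properties are immediate. For the third, the jumps of $f\circ Q$ sum to at most $s$. For fixed $\zeta$, each jump lies between $v$ and $v+\zeta$ for a set of $v$ of measure at most $|\zeta|$, and $\mathbb E|\zeta|=w/4$. ∎

#### A.4.2 Proof of Theorem 5.4

**The interval.** Every finite subset has a tour of length at most $2$, so $\Phi(k)\le1/(2k)$. Conversely, put mass $1/(2k)$ at $0$ and the rest at $1$, with $h(0)=1$ and $h(1)=0$. Every $\sigma\in\Sigma_k(p)$ satisfies
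$$\langle\sigma,h-D(\cdot,u)\rangle=(1-u)(\sigma(0)-\sigma(1))\le0.$$
So $h$ is feasible, and $\Phi(k)\ge1/(2k)$.

**The cube.** Let $n=\lfloor(2k)^{1/d}\rfloor$. Lemma A.2, applied to a grid of $n^d$ points with spacing $1/n$, gives
$$\Phi(k)\ge\frac{n^d-1}{4kn}=(1-o(1))\,\tfrac12(2k)^{-1/d}.$$
For the upper bound, use $N_c(r)\le\lceil1/(2r)\rceil^d\le r^{-d}$ in Lemma A.3 and substitute $r=s/(2k^{1/d})$. Dominated convergence gives
$$\limsup_{k\to\infty}2k^{1/d}\Phi(k)\le\int_0^\infty\min\{1,s^{-d}\}\,ds=\frac d{d-1}.$$

**The square.** The lower bound was just proved. For the upper bound, use the coordinates $f_1=(v_1+v_2)/2$ and $f_2=(v_1-v_2)/2$. In them $\|v\|_\infty=|f_1|+|f_2|$, and the arm space has area $1/2$. Cover it by $M$ disjoint cells of a grid of side $s$ in these coordinates, so that $Ms^2\to1/2$ as $s\to0$.

Fix $p$. Consider a cell of mass $\beta\ge1/k$, with conditional law $\tau$, and put $w=(\beta k)^{-1/2}$. Apply Lemma A.5 to $\tau$ and $f_1$, and then to each resulting $\tau_j$ and $f_2$. This produces measures
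$$\tau_{jl}\le\tau/w^2=k\beta\tau\le kp.$$
Give $\tau_{jl}$ the weight $\beta q_jq_{jl}$ and the center with coordinates $(m_j,m_{jl})$. If a center is outside $[0,1]^2$, clip its original coordinates, which increases no distance to an arm.

Each of the two coordinates contributes at most $\beta sw/4$ to the cost, so the cell costs at most $\frac s2\sqrt{\beta/k}$. By Cauchy–Schwarz, all such cells together cost at most $\frac s2\sqrt{M/k}$.

The unused mass in such a cell is $\beta w(2-w)$, which lies between $1/k$ and $2\sqrt{\beta/k}$. A cell with $\beta<1/k$ is left entirely unused, and has $\beta\le\sqrt{\beta/k}$. So the total unused mass $\beta'$ lies between $1/k$ and $2\sqrt{M/k}$. Lemma A.3 clusters it at cost at most
$$\int_0^\infty\min\{\beta',1/(kr^2)\}\,dr=2\sqrt{\beta'/k}.$$
Uniformly in $p$, we obtain
$$\Phi_k(p)\le\tfrac12\sqrt{Ms^2/k}+3M^{1/4}k^{-3/4}.$$
Let $k\to\infty$ and then $s\to0$. ∎

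### A.5 Analysis of Theorems 4.1 and 4.2

#### A.5.1 Proof of the Upper Bounds

For a constant $\alpha>0$, differentiation gives
$$\min_{k>0}\big\{\alpha Tk^{-1/d}+kC\big\}=\Big(\frac{2\alpha(d+1)}d\Big)^{\frac d{d+1}}V,\tag{5}$$
with minimizer $k=(\alpha T/(dC))^{d/(d+1)}$. Under (1), this $k$ tends to infinity and $kC=\Theta(V)$. With $r=1/T$, the error terms of Theorem 5.1 are $O(\sqrt{kT}\ln T)$. They are $o(V)$, because
$$\frac{\sqrt{kT}\ln T}{kC}=O\Big((T/C^{d+2})^{\frac1{2(d+1)}}\ln T\Big)=O\big((\ln T)^{-\frac1{d+1}}\big).$$
The upper bounds of Theorem 4.2 now follow from Theorems 5.1 and 5.4. Take $\alpha=d/(2(d-1))$ in general and $\alpha=1/\sqrt8$ for $d=2$.

For $d=1$ we first use the known budget to turn the interval into a circle. Fix an integer $n\ge1$ and let $\theta=1/n$. Pull each of the arms $0,\theta,\dots,1$ exactly
$$\big\lceil C/\theta+2\theta^{-2}\ln(4(n+1)/\delta)\big\rceil$$
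times. This takes $o(V)$ rounds. With probability at least $1-\delta/2$, every empirical mean is within $2\theta$ of the true mean. Assume this event.

Let $x_-$ and $x_+$ be the leftmost and rightmost grid points whose empirical means are within $5\theta$ of the largest. Both ends of a grid interval containing a maximizer qualify. So $x_-<x_+$, the interval $[x_-,x_+]$ contains a maximizer, and $|\mu(x_-)-\mu(x_+)|\le9\theta$.

Put $\Lambda=x_+-x_-+9\theta$. On $[x_-,x_+]$, the function $\mu$ is 1-Lipschitz for the circular metric
$$D'(x,x')=\min\{|x-x'|,\ \Lambda-|x-x'|\}.$$
In this metric Lemma A.4 gives $\Phi(k)\le(1+9\theta)/(4k)$. Run Algorithm 1 on this space for the remaining rounds, and apply Theorem 5.1 with $\delta/2$. By (5), the total regret is at most $(\sqrt{1+9\theta}+o(1))V$ with probability at least $1-\delta$. Since $\theta$ can be arbitrarily small and $V=\sqrt{CT}$, the upper bound of Theorem 4.1 follows. ∎

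#### A.5.2 A Lemma for the Lower Bounds

Fix a frequency $\xi>0$ and an amplitude $\kappa\in[0,1/\xi]$. Put $\phi(s)=\cos(\xi s)$, $\omega=2\pi/\xi$ and $\mathbb T=\mathbb R/\omega\mathbb Z$. Let $K_w(s)=(w_+^d-|s|^d)_+$, where $w_+=\max\{w,0\}$. For a probability measure $\nu$ on $\mathbb T$ and $h\in\mathbb R$, define
$$F_{\nu,h}(z)=\frac{(d+1)\omega}{2d}\int\sum_{j\in\mathbb Z}K_{h+\kappa\phi(s)}(z+j\omega-s)\,\nu(ds).$$
This will bound the fraction of the budget needed to hide a peak of height $h$ at phase $z$ from pulls whose phases have law $\nu$. It is jointly continuous in $(\nu,h,z,\kappa)$, with the weak topology on $\nu$. Since $\int K_w=\frac{2d}{d+1}w_+^{d+1}$,
$$\frac1\omega\int_{\mathbb T}F_{\nu,h}(z)\,dz=\int(h+\kappa\phi)_+^{d+1}\,d\nu.\tag{6}$$

**Lemma A.6.** *Suppose that for every $\nu$ there are $h$ and $z$ with $F_{\nu,h}(z)<1$ and $\int(h+\kappa\phi)\,d\nu>\rho$. Then $\liminf R(T,C,\delta)/V>\rho$ under (1).*

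*Proof.* The probability measures on $\mathbb T$ form a compact space, and both conditions are open. So there are $\theta>0$ and finitely many pairs $(h_i,z_i)_{i\le I}$ such that every $\nu$ has an index $i$ with
$$F_{\nu,h_i}(z_i)\le1-2\theta,\qquad\int(h_i+\kappa\phi)\,d\nu\ge\rho+\theta.\tag{7}$$

Let $\epsilon=V/T$, so that $\epsilon\to0$ and $2^d\epsilon^{d+1}T/(d+1)=C$. Choose $i$ uniformly. Choose $X\in[0,1]^d$ with first coordinate uniform on $\epsilon(z_i+\omega\mathbb Z)\cap[0,1]$, and with the other coordinates independent and uniform. Define
$$g(u)=-\epsilon\kappa\,\phi(u_1/\epsilon),\qquad\mu(u)=\max\{g(u),\ \epsilon h_i-\|u-X\|_\infty\}.$$
Both functions are 1-Lipschitz, with values in $[-1,1]$ for large $T$. The adversary uses $c_t=g(x_t)-\mu(x_t)$ until this would exceed its budget, and then stops.

Fix an algorithm. Consider a reference run on the uncorrupted function $g$, with the same noise and internal randomness. Its pulls $x_t$ are independent of $(i,X)$. Let $\nu$ be the empirical law of the phases $x_{t,1}/\epsilon \bmod\omega$, and let $\Gamma=\sum_t(\mu(x_t)-g(x_t))$. If $\Gamma\le C$, the actual run equals the reference run.

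Each possible first coordinate of $X$ has probability at most $\omega\epsilon/(1-\omega\epsilon)$. For the other coordinates, use
$$\int_{\mathbb R^{d-1}}\big(w-\max\{|s|,\|v\|_\infty\}\big)_+dv=\frac{2^{d-1}}dK_w(s).$$
Together these give
$$\mathbb E[\Gamma\mid\text{reference run},\,i]\le\frac{2^d\epsilon^{d+1}T}{d+1}\cdot\frac{F_{\nu,h_i}(z_i)}{1-\omega\epsilon}=\frac{C\,F_{\nu,h_i}(z_i)}{1-\omega\epsilon}.$$
When $i$ satisfies (7) and $T$ is large, this is at most $(1-\theta)C$. By Markov's inequality, (7) and $\Gamma\le C$ hold together with probability at least $\theta/I$. On that event,
$$Regret_T\ge T\epsilon h_i-\sum_tg(x_t)-\Gamma\ge(\rho+\theta)V-C.$$
So some fixed $(i,X)$ forces this regret with probability at least $\theta/I$. Since $\delta\to0$ and $C=o(V)$, the lemma follows. ∎

#### A.5.3 Proof of the Lower Bounds

For Theorem 4.1, take $\xi=1$, $\kappa=0$ and $0<\rho<h<1$. By (6), the mean of $F_{\nu,h}$ is less than $1$ for every $\nu$. So Lemma A.6 applies to every $\rho\in(0,1)$.

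Now let $d\ge2$. For $w>0$, integration by parts gives
$$\psi(w):=\int K_w(s)\cos(\xi s)\,ds=\frac{2d}\xi\int_0^ws^{d-1}\sin(\xi s)\,ds.$$
The value $\psi(1)$ is positive at $\xi=\pi$. It is negative at $\xi=2\pi$, because $s^{d-1}$ is strictly increasing. Fix $\xi\in(\pi,2\pi)$ with $\psi(1)=0$. Then $\psi'(1)=2d\sin(\xi)/\xi\ne0$.

We claim that Lemma A.6 applies with $\rho=1$ for some small $\kappa>0$. Suppose not. Then for each small $\kappa$ there is $\nu=\nu_\kappa$ such that $F_{\nu,h}\ge1$ everywhere whenever $\int(h+\kappa\phi)\,d\nu>1$. By continuity, the same holds at $h=1-\kappa\int\phi\,d\nu$. For this $h$, write $F=F_{\nu,h}$ and
$$w(s)=1+\kappa\Big(\phi(s)-\int\phi\,d\nu\Big).$$
Since $\int w\,d\nu=1$ and $|w-1|\le2\kappa$, equation (6) gives
$$\frac1\omega\int_{\mathbb T}|F-1|=\int w^{d+1}d\nu-1=O(\kappa^2).\tag{8}$$
Since each $K_w$ is even and $\phi$ has mean zero on $\mathbb T$,
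$$\frac1\omega\int_{\mathbb T}(F-1)\,\phi=\frac{d+1}{2d}\int\psi(w(s))\,\phi(s)\,\nu(ds)=\frac{d+1}{2d}\,\psi'(1)\,\kappa\operatorname{Var}_\nu(\phi)+O(\kappa^2).$$
Comparison with (8) shows that $\operatorname{Var}_{\nu_\kappa}(\phi)=O(\kappa)$.

Let $\nu_0$ be a weak limit point of $\nu_\kappa$ as $\kappa\to0$. It is supported on a level set of the cosine, so it consists of at most two atoms. By (8) and continuity, $F_{\nu_0,1}\equiv1$.

On the other hand, $F_{\nu_0,1}$ is a locally finite positive combination of translates of $(1-|s|^d)_+$. Take a point that is not an endpoint of any of their supports. At least one translate is positive there, because the sum equals $1$. Near that point every nonzero translate is strictly concave, since $d\ge2$. So the sum is not constant there. This contradiction proves the claim, and with it Theorem 4.2. ∎

### A.6 Analysis of Corollary 5.5

Theorem 5.1 gives the upper bound. For the lower bound, fix an algorithm, and let $f(c)$ be the supremum of its expected regret over environments with $\mathbb E\,C_T\le c$. The function $f$ is bounded and nondecreasing. It is concave because environments can be mixed.

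So there is $k\ge1$ with $f(c)\le f(C)+(k-1)(c-C)$ for all $c\ge0$. Every environment with finite expected corruption then satisfies
$$\mathbb E[Regret_T-(k-1)C_T]\le f(C)-(k-1)C.$$
Theorem 5.2 yields $f(C)\ge T\Phi(k)+(k-1)C$, which proves the lower bound.

The bound $\sqrt{CT\operatorname{diam}\mathcal X}-C$ follows from $\Phi(k)\ge\operatorname{diam}\mathcal X/(4k)$. The same inequality shows that bounded $k$ gives $\Omega(T)$, so under (1) only $k\to\infty$ matters. The two sharp constants now follow from Theorem 5.4, equation (5) and the error estimate after it. Take $\alpha=1/2$ on the interval and $\alpha=1/\sqrt8$ on the square. ∎
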